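# Approximation Thresholds for the Approximate Entropy Reduction Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Approximate Entropy Reduction Principle asks for a subset $B$ of attributes which preserves the conditional entropy of the decision $d$ up to a threshold $\varepsilon$ and minimizes $H(B)$ or $H(B/d)$. Both tasks are known to be NP-hard. We determine their best additive approximation error, for every fixed rational $\varepsilon\in[0,1)$, assuming $\mathrm P\ne\mathrm{NP}$. For systems with $n\ge 1/(1-\varepsilon)$ objects, the error $\log_2((1-\varepsilon)n)$ is attainable in polynomial time. It cannot be lowered by any positive constant, even for consistent systems with binary conditional attributes. For $\varepsilon>0$, this sharp bound uses an unbounded number of decision classes. For any fixed number $r>1/(1-\varepsilon)$ of classes and any $\delta>0$, we exclude the error $(1-\delta)\log_2 n$, as well as the factor $n^{1-\delta}$ for the number of rules.

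## 1. Introduction

In the theory of *rough sets* [10], a subset $B$ of attributes partitions the known objects into indiscernibility classes, and these classes give rise to decision rules. A useful subset predicts the decision $d$ well and keeps the classes large. A subset which discerns almost all objects also predicts well on the data, but its rules merely list the cases.

Ślęzak [13] formalized this tradeoff as the *Approximate Entropy Reduction Principle (AERP)*. One allows the conditional entropy $H(d/B)$ to exceed its least possible value by $\log_2\frac1{1-\varepsilon}$ and minimizes $H(B)$, that is, maximizes the geometric mean of the *strength* of the rules. A second version minimizes $H(B/d)$, which corresponds to their *sensitivity*. A third minimizes the number of indiscernibility classes, called the number of rules. All three tasks are NP-hard for every $\varepsilon\in[0,1)$ [13, Theorems 5.8, 5.6, 5.9], and heuristics have been proposed in response [14].

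Those theorems leave room for very good approximation algorithms. In the systems used in their proofs, $H(B)$ varies over nonempty subsets by at most a constant depending on $\varepsilon$. Moreover, $H(B/d)$ is identically zero there, so the hardness of the sensitivity version comes only from breaking ties by the number of attributes.

We are not aware of earlier approximation thresholds for these three tasks. The closest results concern other objectives. Minimizing the number of attributes in a reduct is NP-hard [11], and logarithmic approximation bounds are known for discernibility based reducts [9]. Maximizing mutual information with a prescribed number of attributes is hard to approximate within an almost polynomial factor under the Exponential Time Hypothesis [4]. Minimum entropy set cover has the additive threshold $\log_2\mathrm e$, while minimum entropy coloring is NP-hard to approximate within $(1-\delta)\log_2 n$ bits; see [2]. The information bottleneck, where one optimizes over arbitrary channels, is NP-hard to approximate within an inverse polynomial error [1].

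We prove the following for systems with $n$ objects. The lower bounds assume $\mathrm P\neq\mathrm{NP}$.

- For fixed rational $\varepsilon$ and $n\ge1/(1-\varepsilon)$, both entropy versions of AERP can be approximated within $\log_2((1-\varepsilon)n)$ bits. No positive constant can be subtracted from this error, even if the optimum is below an arbitrarily small constant. The hard systems are consistent and have binary conditional attributes. Their decision is binary for $\varepsilon=0$ and has unboundedly many values for $\varepsilon>0$.
- For any $\varepsilon\in[0,1)$, any $\delta>0$ and any fixed number $r>1/(1-\varepsilon)$ of decision classes, the two entropies cannot be approximated within $(1-\delta)\log_2n$ bits, nor the number of rules within the factor $n^{1-\delta}$. This holds even if the approximate reduct found is compared only with the best *exact* reduct.
- For the combined objective $H(B)+\kappa H(d/B)$, with fixed $\kappa>1$ and no bound on the number of decision classes, the best constant approximation factor is $\kappa$.

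Our reductions start from the label cover theorem of Dinur and Steurer [7], and several ingredients are standard. Requiring sets to cover one part of a universe while charging for them on another comes from red-blue set cover and its relatives [3, 6]. The decoding of short lists of labels goes back to [8], and pairwise independent sampling to [5]. The new elements are a system in which inconsistent labelings discern almost every object, and a padding which uses up the permitted loss of entropy almost exactly.

Section 2 fixes the notation and the problems. Section 3 builds the information system used in all our reductions. Section 4 proves the matching upper and lower bounds. Section 5 deals with relaxed precision constraints.

## 2. Entropy and reducts

### 2.1. Entropy in decision systems

Logarithms are binary, and $[k]=\{1,\dots,k\}$. A *decision system* $\mathbb A=(U,A\cup\{d\})$ consists of a set $U$ of $n$ objects, a set $A$ of functions on $U$, called conditional attributes, and a decision function $d$ with value set $V_d$. It is given as an explicit table. We identify $B\subseteq A$ with the function $u\mapsto B(u)=\langle a(u)\rangle_{a\in B}$. Its set of values is $V_B^U$, and its fibers are the *$B$-classes*.

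Entropies refer to the uniform distribution on $U$. Thus, for a function $F$ on $U$,

$$H(F)=\frac1n\sum_{u\in U}\log\frac{n}{|F^{-1}(F(u))|},\qquad H(F'/F)=H(F,F')-H(F).\tag{1}$$

We say that $B$ *defines* $d$ if $H(d/B)=0$, and that $\mathbb A$ is *consistent* if $A$ defines $d$. We use the standard facts that entropy is monotone and subadditive, and that refining the condition does not increase conditional entropy. We also have

$$H(B/d)\le H(B)\le\log|V_B^U|\le\log n.\tag{2}$$

**Proposition 2.1.** Let $F$ be a function on $U$, and let $U'\subseteq U$ have $(1-\rho)n>0$ elements.

- (a) If $F$ is constant on $U'$, then $H(F)\le\rho\log(3n)$.
- (b) If $F$ is injective on $U'$, then $H(F)\ge\log n-\rho\log(3n)$.

**Proof:**
We have $(1-\rho)\log\frac1{1-\rho}\le\rho\log 3$. In case (a), formula (1) gives $H(F)\le(1-\rho)\log\frac1{1-\rho}+\rho\log n$. In case (b), conditioning on the indicator of $U'$ gives $H(F)\ge(1-\rho)\log((1-\rho)n)$. □

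**Proposition 2.2.** Let $\nu$ count the events which occur among $\mathcal E_1,\dots,\mathcal E_k$, where $\Pr[\mathcal E_i\cap\mathcal E_j]\le\Pr[\mathcal E_i]\Pr[\mathcal E_j]$ for $i\ne j$. Let $\mu>0$ be the mean of $\nu$. Then $\Pr[\nu=0]\le1/\mu$. If $\mu\ge2$, then $\Pr[\nu\le1]\le4/\mu$.

**Proof:**
The variance of $\nu$ is at most $\mu$. Apply Chebyshev's inequality. □

### 2.2. Optimization problems

For $\varepsilon\in[0,1)$ we write

$$\tau=\log\frac1{1-\varepsilon},\qquad \Delta_\varepsilon(n)=\log((1-\varepsilon)n)=\log n-\tau .$$

**Definition 2.1.** (cf. [13]) A subset $B\subseteq A$ is *$\varepsilon$-admissible* if

$$H(d/B)\le H(d/A)+\tau.\tag{3}$$

An inclusion-minimal $\varepsilon$-admissible subset is an *$(H,\varepsilon)$-approximate $\mu$-decision reduct*, or briefly an *$\varepsilon$-reduct*. The minima of $H(B)$, $H(B/d)$ and $|V_B^U|$ over all $\varepsilon$-admissible subsets are denoted by $St_\varepsilon(\mathbb A)$, $Se_\varepsilon(\mathbb A)$ and $Ru_\varepsilon(\mathbb A)$, respectively.

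Supersets of admissible subsets are admissible. All three objectives are monotone in $B$, so the minima are attained on $\varepsilon$-reducts. They are the optimal values of the problems StH$\varepsilon$DRP, SeH$\varepsilon$DRP and MRH$\varepsilon$DRP of [13]. Those problems additionally require the fewest attributes among the optimal subsets. Our lower bounds do not need this requirement.

By (1), $2^{nH(F)}$ is a rational number of $O(n\log n)$ bits. Hence entropies can be compared exactly in polynomial time. For fixed rational $\varepsilon$, the same holds for testing (3).

## 3. Information systems built from label cover

### 3.1. Label cover

**Definition 3.1.** A *label cover instance* $\Gamma$ consists of a bipartite multigraph with sides $L,R$ and a nonempty edge set $E$, a set $\Sigma$ of labels, and a map $\pi_e:\Sigma\to\Sigma$ for each $e\in E$. A labeling $\psi:L\cup R\to\Sigma$ *satisfies* an edge $e$ with ends $v\in L$, $w\in R$ if $\pi_e(\psi(v))=\psi(w)$. The largest fraction of edges satisfied by one labeling is $val(\Gamma)$. We put $N=\max\{|L|,|R|,|E|,|\Sigma|\}$ and $\lambda=\lceil\log N\rceil$.

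**Theorem 3.1.** ([7, Corollary 1.4]) For every constant $c>0$, it is NP-hard to distinguish instances with $val(\Gamma)=1$ from instances with $val(\Gamma)\le\lambda^{-c}$.

The conventions of [7] also permit weighted edges and partial maps. Both can be removed. With weights summing to $1$, replace an edge of weight $\omega$ by $\lfloor N^2\omega\rfloor$ copies; this at most doubles the value. Then add $N$ new labels, replace each edge by $N$ copies, and let the $j$-th copy send every label without an image to the $j$-th new label; this adds at most $1/N$ to the value. Value $1$ is preserved and the size grows polynomially, so it suffices to start from the exponent $c+1$.

We use $c=9$. Throughout, $N$ is assumed to be sufficiently large, since instances of bounded size can be solved directly. Asymptotic notation refers to $N\to\infty$, and its constants depend only on parameters fixed in advance.

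For $\Lambda\subseteq L\times\Sigma$, call $v\in L$ *covered* if $(v,\sigma)\in\Lambda$ for some $\sigma$. Let $cov(\Lambda)$ be the fraction of edges whose left end is covered. The *list* of $w\in R$ is

$$\Lambda(w)=\{\pi_e(\sigma):\ (v,\sigma)\in\Lambda,\ e\in E\text{ joins }v\text{ and }w\}.$$

**Proposition 3.1.** If $val(\Gamma)\le\lambda^{-9}$, then for any $\Lambda$ the fraction of edges whose right end $w$ satisfies $|\Lambda(w)|>\lambda^8$ is at least $cov(\Lambda)-1/\lambda$.

**Proof:**
Give each covered $v$ one of its labels from $\Lambda$. Give each $w$ with a nonempty list a uniformly random label from that list. Label the other vertices arbitrarily. An edge with a covered left end and with $|\Lambda(w)|\le\lambda^8$ is satisfied with probability at least $\lambda^{-8}$. Hence such edges form a fraction of at most $\lambda^8val(\Gamma)\le1/\lambda$. □

### 3.2. Attributes induced by labels

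The objects will be binary strings, and a label will uncover some of their bits. A satisfying labeling will rarely uncover anything. If the value of $\Gamma$ is small, every $\Lambda$ of substantial coverage will uncover almost all strings completely.

Fix an integer constant $C\ge16$ divisible by $4$, and put

$$D=C\lambda,\qquad X=\{0,1\}^D .$$

Let $Q$ be the power of two with $\lambda^5\le Q<2\lambda^5$, so that $D\le Q\le2^\lambda$. Let $\mathbb F$ be the field with $2^\lambda$ elements, and regard $\Sigma$ as a subset of $\mathbb F$. Fix:

- distinct elements $\xi_1,\dots,\xi_\lambda\in\mathbb F$;
- a map $g:\mathbb F\to E$ whose fibers have at least $\lfloor2^\lambda/|E|\rfloor\ge2^\lambda/(2|E|)$ elements each;
- a map $g':\mathbb F\to[Q]$ whose fibers have equal sizes.

The first $8\lambda$ bits of $x\in X$ form its *seed*, which we read as elements $\alpha_1,\beta_1,\dots,\alpha_4,\beta_4$ of $\mathbb F$. Let $S(x)\subseteq R$ be the set of right ends of the $3\lambda$ edges

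$$g(\alpha_j\xi_t+\beta_j),\qquad j\in[3],\ t\in[\lambda],\tag{4}$$

and let $h_x(\sigma)=g'(\alpha_4\sigma+\beta_4)$ for $\sigma\in\Sigma$.

For uniformly random $x$, the edges (4) with a fixed $j$ are pairwise independent. The values $h_x(\sigma)$ are pairwise independent and uniform in $[Q]$. The three groups of edges and the function $h_x$ are mutually independent.

For $\Lambda\subseteq L\times\Sigma$, the set of *uncovered positions* of $x$ is

$$J_\Lambda(x)=[D]\cap\bigcup_{w\in S(x)}h_x(\Lambda(w)).\tag{5}$$

It depends only on the seed, and $J_\Lambda(x)=\bigcup_{p\in\Lambda}J_{\{p\}}(x)$. For $p\in L\times\Sigma$ and $i\in[D]$, define the binary attribute

$$f_{p,i}(x)=\begin{cases}x_i&\text{if }i\in J_{\{p\}}(x),\\0&\text{otherwise.}\end{cases}\tag{6}$$

Positions inside the seed are treated like all the others. We write $F_\Lambda=\langle f_{p,i}\rangle_{p\in\Lambda,\,i\in[D]}$. Since $|X|\le(2N)^C$, all these attributes can be tabulated in polynomial time.

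### 3.3. Discernibility of objects

**Proposition 3.2.** If $val(\Gamma)=1$, then there is $\Lambda$ covering all vertices of $L$ such that $F_\Lambda$ takes at most $2^{11\lambda}$ values and is nonzero on at most $3C\lambda^{-3}|X|$ objects.

**Proof:**
Let $\psi$ satisfy all edges, and put $\Lambda=\{(v,\psi(v)):v\in L\}$. Then $\Lambda(w)\subseteq\{\psi(w)\}$ for each $w\in R$, so $|J_\Lambda(x)|\le3\lambda$. The vector $F_\Lambda(x)$ is determined by the seed and the bits $x_i$ with $i\in J_\Lambda(x)$. This gives at most $2^{8\lambda}2^{3\lambda}$ values.

Given $S(x)$, each of the at most $3\lambda$ values $h_x(\psi(w))$, $w\in S(x)$, lies in $[D]$ with probability $D/Q$. Hence $\Pr[J_\Lambda(x)\ne\emptyset]\le3\lambda D/Q\le3C\lambda^{-3}$. □

**Proposition 3.3.** Fix $\delta\in(0,1]$. Let $val(\Gamma)\le\lambda^{-9}$, and let $\Lambda_1,\dots,\Lambda_D\subseteq L\times\Sigma$ satisfy $cov(\Lambda_i)\ge\delta$ for each $i$. Then the function $\langle f_{p,i}\rangle_{i\in[D],\,p\in\Lambda_i}$ is injective on a set $X'\subseteq X$ with $|X\setminus X'|=O(\lambda^{-2})|X|$.

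**Proof:**
Fix $i$ and put $R_i=\{w\in R:|\Lambda_i(w)|>\lambda^8\}$. By Proposition 3.1, at least a fraction $\delta/2$ of the edges end in $R_i$. By the choice of $g$, each edge (4) ends in $R_i$ with probability at least $\delta/4$. Applying Proposition 2.2 to each of the three independent groups, we get

$$\Pr[S(x)\cap R_i=\emptyset]\le\Big(\frac4{\delta\lambda}\Big)^3 .$$

Now condition on a value of $S(x)$ which contains some $w\in R_i$. The events $h_x(\sigma)=i$, for $\sigma\in\Lambda_i(w)$, are pairwise independent and have probability $1/Q$ each. By Proposition 2.2, the probability that none occurs is at most $Q/\lambda^8<2\lambda^{-3}$. Altogether, $\Pr[i\notin J_{\Lambda_i}(x)]=O(\lambda^{-3})$.

Let $X'$ consist of those $x$ for which $i\in J_{\Lambda_i}(x)$ for all $i\in[D]$. The union bound over the $C\lambda$ positions gives the required size. By (6), for $x\in X'$ and every $i$,

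$$x_i=\max_{p\in\Lambda_i}f_{p,i}(x).$$

Hence the function is injective on $X'$. □

## 4. Complexity of approximating optimal reducts

### 4.1. The upper bound

If $n<1/(1-\varepsilon)$, the empty set is admissible and optimal. For larger systems, a simple threshold procedure gives the following guarantee.

**Theorem 4.1.** Fix a rational $\varepsilon\in[0,1)$. Given a decision system with $n\ge1/(1-\varepsilon)$ objects, one can find in polynomial time an $\varepsilon$-reduct $B$ with

$$H(B)\le St_\varepsilon(\mathbb A)+\Delta_\varepsilon(n)\qquad\text{and}\qquad H(B/d)\le\Delta_\varepsilon(n).$$

**Proof:**
If $\emptyset$ is admissible, return it. Otherwise $H(d)>\tau$, so every $B$ satisfies $H(B/d)=H(B,d)-H(d)<\log n-\tau$.

Order the attributes so that $H(a_1)\le H(a_2)\le\cdots$, and put $A_j=\{a_1,\dots,a_j\}$. Let $j\ge1$ be the least index for which $A_j$ is admissible. Then $H(d/A_{j-1})>\tau$, so

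$$H(A_{j-1})=H(A_{j-1},d)-H(d/A_{j-1})<\log n-\tau.$$

No subset of $A_{j-1}$ is admissible. Thus every admissible subset contains some $a_k$ with $k\ge j$, and $St_\varepsilon(\mathbb A)\ge H(a_j)$. By subadditivity, $H(A_j)\le St_\varepsilon(\mathbb A)+\Delta_\varepsilon(n)$. Delete attributes from $A_j$ one at a time while admissibility is preserved, and return the result. □

### 4.2. The matching lower bound

The next theorem is our main result.

**Theorem 4.2.** Fix a rational $\varepsilon\in[0,1)$ and $\delta\in(0,1)$. For consistent decision systems with binary conditional attributes, it is NP-hard to distinguish between the following cases:

- (i) some $\varepsilon$-admissible $B$ satisfies $H(B)\le\delta$ and $|V_B^U|\le n^\delta$;
- (ii) every $\varepsilon$-admissible $B$ satisfies $H(B/d)\ge\Delta_\varepsilon(n)-\delta$.

For $\varepsilon=0$, this holds with a binary decision as well.

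By (2), the theorem gives a gap for all three objectives at once.

**Proof:**
Given $\Gamma$, carry out the construction of Subsection 3.2 with $C\ge13/\delta$.

*The universe.* It is a disjoint union $U=X\cup Y\cup Z$. The part $X$ will account for the cost of a subset, $Y$ will force a choice of labels, and $Z$ will use up the permitted loss $\tau$. Put $W=2^{3D/4}$ and

$$Y=L\times[D]\times\{0,1\}\times[W].$$

Let $Y_{v,i}$ be the block of $2W$ elements of $Y$ which begin with $(v,i)$. Since $C\ge16$,

$$|Y|\le2D\,2^{-3\lambda}|X|.\tag{7}$$

Write $\varphi(t)=t\log t$, with $\varphi(0)=0$. Let $M$ be the largest integer in $\{1,\dots,|X|\}$ such that

$$\varphi(M)\le\tau\,(|X|+|Y|+M).\tag{8}$$

The value $1$ satisfies (8). The value $|X|$ does not, because $D>3\tau$. Condition (8) says that $M^M(1-\varepsilon)^{|X|+|Y|+M}\le1$, so $M$ can be found in polynomial time. Put $Z=\{z_1,\dots,z_M\}$. Then $|X|\le n\le3|X|$, so $\log(3n)=O(\lambda)$.

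For integers $0\le t<n$ we have

$$\varphi(t+1)-\varphi(t)\le\log(3n).\tag{9}$$

Since $M+1$ violates (8), it follows that

$$\tau n-\log(3n)<\varphi(M)\le\tau n.\tag{10}$$

In particular, $M\le\sqrt n$ or $M\le2\tau n/\log n$. Hence

$$\frac Mn=o(1),\qquad \frac Mn\log(3n)=\frac{\varphi(M)}n+\frac Mn\log\frac{3n}M\le\tau+o(1).\tag{11}$$

*The attributes.* Put $q=2^{D/2}$ and identify $X$ with the affine plane over the field with $q$ elements. Since $M<q^2$, we can fix distinct lines $\ell_1,\dots,\ell_M\subseteq X$. The set $A$ consists of attributes $a_{p,i}$ for $p=(v,\sigma)\in L\times\Sigma$ and $i\in[D]$, attributes $b_j$ for $j\in[M]$, and two attributes $a_Y,a_Z$. Their values and those of $d$ are as follows.

| | $x\in X$ | $(v',i',c,t)\in Y$ | $z_s\in Z$ |
|---|---|---|---|
| $a_{p,i}$ | $f_{p,i}(x)$ | $c$ if $(v',i')=(v,i)$, else $0$ | $0$ |
| $b_j$ | $1$ if $x\in\ell_j$, else $0$ | $0$ | $1$ if $s=j$, else $0$ |
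| $a_Y$ | $0$ | $1$ | $0$ |
| $a_Z$ | $0$ | $0$ | $1$ |
| $d$ | $0$ | $c$ | $s$ |

The construction takes polynomial time. The system is consistent: $a_Y$ and $a_Z$ separate the three parts, $d$ is constant on $X$, it equals $\max_{p,i}a_{p,i}$ on $Y$, and the $b_j$ discern all elements of $Z$. So $B$ is admissible exactly when $H(d/B)\le\tau$. If $\varepsilon=0$, then $M=1$ and $d$ is binary.

*The case $val(\Gamma)=1$.* Take $\Lambda$ from Proposition 3.2 and put

$$B=\{a_Y,a_Z\}\cup\{a_{p,i}:p\in\Lambda,\ i\in[D]\}.$$

Each $B$-class lies in one of $X$, $Y$, $Z$. The decision is constant on $X$. On $Y$ it equals the maximum of the chosen $a_{p,i}$, because $\Lambda$ covers $L$. The set $Z$ is a single class with $M$ distinct decisions. Therefore $H(d/B)=\varphi(M)/n\le\tau$, and $B$ is admissible.

Counting the classes in the three parts gives

$$|V_B^U|\le2^{11\lambda}+(|L|D+1)+1\le2^{12\lambda}\le n^\delta.$$

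By Proposition 3.2 and (7), the vector $B\setminus\{a_Z\}$ is zero outside a fraction $O(\lambda^{-3})$ of $U$. By Proposition 2.1(a), its entropy is $O(\lambda^{-2})$. Also $H(a_Z)=o(1)$, since $a_Z$ is binary and $M/n=o(1)$. Thus $H(B)=o(1)$, and (i) holds.

*The case $val(\Gamma)\le\lambda^{-9}$.* Let $B$ be admissible. We claim that

$$B\text{ is injective on some }X'\subseteq X\text{ with }|X\setminus X'|=O(\lambda^{-2})|X|.\tag{12}$$

Put $\Lambda_i=\{p:a_{p,i}\in B\}$. There are two possibilities.

1. Every $\Lambda_i$ covers all vertices of $L$. Then (12) follows from Proposition 3.3.

2. Some $\Lambda_i$ does not cover some $v\in L$. Then $B$ is constant on $Y_{v,i}$, where the decisions $0$ and $1$ are equally frequent. Let $k$ be the number of attributes $b_j$ in $B$. The vector $B$ is also constant on $\{z_j:b_j\notin B\}$, whose $M-k$ elements have distinct decisions. Refine the partition into $B$-classes by splitting off these two sets. This does not increase the conditional entropy of $d$. Using (9) and (10), we obtain

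   $$\tau n\ \ge\ nH(d/B)\ \ge\ 2W+\varphi(M-k)\ >\ 2W+\tau n-(k+1)\log(3n).$$

   Hence $k>2W/\log(3n)-1$. Since $W/q=2^{D/4}$, we get $k/q\ge\lambda^2$.

   A random point of $X$ lies on a given line with probability $1/q$, and on two given distinct lines with probability at most $1/q^2$. Let $X'$ be the set of points lying on at least two lines $\ell_j$ with $b_j\in B$. Proposition 2.2, with $\mu=k/q$, gives $|X\setminus X'|\le4\lambda^{-2}|X|$. Two distinct lines share at most one point, so $B$ is injective on $X'$.

This proves (12). The decision is $0$ on $X'$ and takes distinct positive values on $Z$, so the pair $(B,d)$ is injective on $X'\cup Z$. By (7), (12) and Proposition 2.1(b),

$$H(B,d)\ge\log n-O(1/\lambda).$$

Since $d$ is constant on $X$, Proposition 2.1(a), (7) and (11) give

$$H(d)\le\frac{|Y|+M}{n}\log(3n)\le\tau+o(1).$$

Subtracting, we get $H(B/d)\ge\log n-\tau-o(1)$, uniformly in $B$. Thus (ii) holds. □

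**Theorem 4.3.** Fix a rational $\varepsilon\in[0,1)$, $\delta\in(0,1)$ and $K\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returning $\varepsilon$-admissible subsets $B$ can guarantee any one of the following:

$$H(B)\le K\cdot St_\varepsilon(\mathbb A)+\Delta_\varepsilon(n)-\delta,\tag{13}$$

$$H(B/d)\le K\cdot Se_\varepsilon(\mathbb A)+\Delta_\varepsilon(n)-\delta,\tag{14}$$

$$|V_B^U|\le n^{1-\delta}\cdot Ru_\varepsilon(\mathbb A).\tag{15}$$

This holds even if the guarantee is required only for consistent systems with binary conditional attributes and sufficiently large $n$.

**Proof:**
Apply Theorem 4.2 with a positive rational $\delta'\le\delta/(K+2)$. In case (i), guarantee (13) or (14), together with (2), yields

$$H(B/d)\le K\delta'+\Delta_\varepsilon(n)-\delta\le\Delta_\varepsilon(n)-2\delta'.$$

Guarantee (15) yields $H(B/d)\le(1-\delta+\delta')\log n$, which is also at most $\Delta_\varepsilon(n)-2\delta'$ for large $n$. In case (ii), the output has $H(B/d)\ge\Delta_\varepsilon(n)-\delta'$. Evaluating $H(B/d)$ therefore distinguishes the cases. □

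The geometric means of the strength and the sensitivity of the rules induced by $B$ are $2^{-H(B)}$ and $2^{-H(B/d)}$ [13, Proposition 3.3]. By Theorem 4.1, both can be approximated within the factor $(1-\varepsilon)n$. By Theorem 4.3, neither can be approximated within $c(1-\varepsilon)n$ for a constant $c<1$, unless $\mathrm P=\mathrm{NP}$. For $\varepsilon=0$, the statement about (15) also strengthens the NP-hardness of the Minimal Rule Decision Reduct Problem [13, Theorem 5.1].

## 5. Reduction under relaxed precision constraints

### 5.1. A fixed number of decision classes

The proof of Theorem 4.2 relies on (3) being enforced exactly. We now show that a gap of almost $\log n$ bits remains when we ask only for a fixed positive fraction of the information about the decision.

**Theorem 5.1.** Fix an integer $r\ge2$ and $\delta\in(0,1)$. For consistent decision systems with $r$ decision classes of equal size, it is NP-hard to distinguish between the following cases:

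- (i) some $B\subseteq A$ defines $d$ and satisfies $|V_B^U|\le n^\delta$;
- (ii) every $B\subseteq A$ with $H(d/B)\le(1-\delta)H(d)$ satisfies $H(B/d)\ge\log(n/r)-\delta$.

Here the conditional attributes are not required to be binary. Note that $H(B/d)$ never exceeds $\log(n/r)$ in such a system.

**Proof:**
Carry out the construction of Subsection 3.2 with $C\ge13/\delta$. Put $U=E\times X\times[r]$ and $d(e,x,s)=s$. For each $p=(v,\sigma)\in L\times\Sigma$, define

$$a_p(e,x,s)=\begin{cases}\langle e,F_{\{p\}}(x),s\rangle&\text{if }v\text{ is the left end of }e,\\ \langle e,F_{\{p\}}(x),0\rangle&\text{otherwise.}\end{cases}$$

Let $B=\{a_p:p\in\Lambda\}$ with $\Lambda\ne\emptyset$. The vector $B(e,x,s)$ carries exactly the following information: the edge $e$, the vector $F_\Lambda(x)$ and, if the left end of $e$ is covered, the value $s$. The three coordinates of a random object are independent. Hence

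$$H(d/B)=(1-cov(\Lambda))\log r,\qquad H(B/d)=\log|E|+H(F_\Lambda),\tag{16}$$

where $H(F_\Lambda)$ is computed over $X$. The first equality also holds for $\Lambda=\emptyset$. For $\Lambda=L\times\Sigma$, it shows that the system is consistent.

If $val(\Gamma)=1$, take $\Lambda$ from Proposition 3.2. Then $B$ defines $d$, and

$$|V_B^U|\le|E|\cdot2^{11\lambda}\cdot r\le r\,2^{12\lambda}.\tag{17}$$

This is at most $2^{13\lambda}\le n^\delta$, so (i) holds.

Let $val(\Gamma)\le\lambda^{-9}$ and $H(d/B)\le(1-\delta)\log r$. By (16), $cov(\Lambda)\ge\delta$. Proposition 3.3, with every $\Lambda_i$ equal to $\Lambda$, and Proposition 2.1(b) give $H(F_\Lambda)\ge D-O(1/\lambda)$. Therefore

$$H(B/d)\ge\log|E|+D-O(1/\lambda)=\log(n/r)-O(1/\lambda),\tag{18}$$

and (ii) holds. □

**Theorem 5.2.** Fix a real $\varepsilon\in[0,1)$, an integer $r>1/(1-\varepsilon)$ and $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returning $\varepsilon$-admissible subsets $B$ for consistent systems with $r$ decision classes can guarantee any one of the following:

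$$H(B)\le St_0(\mathbb A)+(1-\delta)\log n,$$

$$H(B/d)\le Se_0(\mathbb A)+(1-\delta)\log n,$$

$$|V_B^U|\le n^{1-\delta}\cdot Ru_0(\mathbb A).$$

**Proof:**
Since $\tau<\log r$, there is a positive rational $\delta'\le\delta/2$ with $\tau\le(1-\delta')\log r$. Apply Theorem 5.1 with $\delta'$. In case (i), each guarantee gives $H(B/d)\le(1-\delta/2)\log n$, by (2). In case (ii), every $\varepsilon$-admissible subset has $H(B/d)\ge\log(n/r)-\delta'$, which is larger for large $n$. □

The optima for threshold $0$ are at least those for threshold $\varepsilon$, so the theorem also excludes the corresponding ordinary approximations. The condition on $r$ is necessary: if $r\le1/(1-\varepsilon)$, then $H(d)\le\tau$ and the empty set is optimal.

Case (i) of Theorem 5.1 gives $H(B)\le\delta\log n$, whereas Theorem 4.2 has $H(B)\le\delta$. The following observation explains this difference.

**Proposition 5.1.** Let $\rho\in(0,\frac12]$, and let $h(\rho)$ be the binary entropy of $\rho$. Every $B\subseteq A$ has a subset $B'$ with $|B'|<2^{H(B)/\rho}$ and

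$$H(d/B')\le H(d/B)+h(\rho)+\rho\log|V_d|.$$

**Proof:**
If $H(B)=0$, take $B'=\emptyset$. Otherwise call a $B$-class heavy if it has at least $2^{-H(B)/\rho}n$ elements. By (1) and Markov's inequality, at most $\rho n$ objects lie outside heavy classes. There are $t\le2^{H(B)/\rho}$ heavy classes. By repeatedly adding an attribute of $B$ which discerns two heavy classes not yet discerned, we obtain $B'$ with at most $t-1$ elements which discerns them all.

Let $\chi$ be the indicator of the union of heavy classes. On this union, $B$ and $B'$ induce the same partition. Hence

$$H(d/B')\le H(\chi)+H(d/B',\chi)\le h(\rho)+H(d/B)+\rho\log|V_d|.\qquad\square$$

Suppose that case (i) of Theorem 5.1 also promised $H(B)=o(\log n)$. With a small constant $\rho$, Proposition 5.1 would give a subset of $n^{o(1)}$ attributes violating (ii), and exhaustive search would find it. Such a problem is not NP-hard under polynomial-time reductions, unless every problem in NP can be solved in time $2^{O(m^\gamma)}$ on inputs of length $m$, for every $\gamma>0$.

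### 5.2. The combined objective

Instead of constraining precision, one can add it to the objective, in the spirit of the Minimum Description Length Principle discussed in [13]. For $\kappa>1$, put

$$\Phi_\kappa(B)=H(B)+\kappa H(d/B).$$

Up to the additive term $\kappa H(d)$, this is the objective of the deterministic information bottleneck [12], restricted to partitions induced by subsets of attributes.

**Theorem 5.3.** Fix $\kappa>1$. In every decision system, $\Phi_\kappa(\emptyset)\le\kappa\min_{B\subseteq A}\Phi_\kappa(B)$. For every constant $\kappa'\in[1,\kappa)$, it is NP-hard to approximate this minimum within the factor $\kappa'$ on consistent systems with an unrestricted number of decision classes.

**Proof:**
For every $B$ we have $\Phi_\kappa(B)\ge H(B,d)\ge H(d)=\Phi_\kappa(\emptyset)/\kappa$.

Choose $\delta\in(0,1)$ and a positive integer $t$ with $\kappa(1-\delta)t>\kappa'(t+12)$. Build the system from the proof of Theorem 5.1, now with $r=2^{t\lambda}$ and $C\ge\kappa t$. Its size is polynomial, and the derivations of (16)–(18) do not depend on the value of $r$.

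If $val(\Gamma)=1$, then (17) gives a subset with $\Phi_\kappa(B)=H(B)\le(t+12)\lambda$.

Let $val(\Gamma)\le\lambda^{-9}$ and $B=\{a_p:p\in\Lambda\}$. If $cov(\Lambda)<\delta$, then (16) gives $\Phi_\kappa(B)\ge\kappa(1-\delta)t\lambda$. Otherwise (2) and (18) give $\Phi_\kappa(B)\ge D-o(1)\ge\kappa(1-\delta)t\lambda$. The ratio between the bounds for the two kinds of instances exceeds $\kappa'$. □

## 6. Conclusions

We strengthened the NP-hardness of the strength and sensitivity versions of AERP to an exact approximation threshold. For each fixed rational $\varepsilon$, sorting the attributes by entropy achieves the additive error $\log((1-\varepsilon)n)$ whenever $n\ge1/(1-\varepsilon)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves this by a positive constant. Under the same assumption, the number of rules cannot be approximated within $n^{1-\delta}$. The bounds $(1-\delta)\log n$ and $n^{1-\delta}$ persist for every nontrivial fixed number of decision classes, even when approximate reducts are compared with exact ones.

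For $\varepsilon>0$ and a fixed number of decision classes, we determined only the leading term $\log n$ of the best additive error. The lower order terms remain open in that case. Our results do not concern the minimization of the number of attributes.

## References

[1] Bruno, R., Vaccaro, U.: The Information Bottleneck and the Privacy Funnel are NP-hard. arXiv:2610.22272 (2026).

[2] Cardinal, J., Fiorini, S., Joret, G.: Minimum entropy combinatorial optimization problems. arXiv:1008.2928 (2010).

[3] Carr, R.D., Doddi, S., Konjevod, G., Marathe, M.: On the red-blue set cover problem. In: Proc. of SODA (2000) pp. 345–353.

[4] Chen, L., Esfandiari, H., Fu, G., Mirrokni, V.S., Yu, Q.: Feature cross search via submodular optimization. arXiv:2107.02139 (2021).

[5] Chor, B., Goldreich, O.: On the power of two-point based sampling. Journal of Complexity **5** (1989) pp. 96–106.

[6] Dinur, I., Safra, S.: On the hardness of approximating label-cover. Information Processing Letters **89** (2004) pp. 247–254.

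[7] Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proc. of STOC (2014). Numbering as in arXiv:1305.1979.

[8] Lund, C., Yannakakis, M.: On the hardness of approximating minimization problems. Journal of the ACM **41** (1994) pp. 960–981.

[9] Moshkov, M.Ju., Piliszczuk, M., Zielosko, B.: Partial Covers, Reducts and Decision Rules in Rough Sets. Springer (2008).

[10] Pawlak, Z.: Rough Sets: Theoretical Aspects of Reasoning about Data. Kluwer (1991).

[11] Skowron, A., Rauszer, C.: The discernibility matrices and functions in information systems. In: R. Słowiński (ed.): Intelligent Decision Support. Kluwer (1992).

[12] Strouse, D.J., Schwab, D.J.: The deterministic information bottleneck. Neural Computation **29** (2017) pp. 1611–1630.

[13] Ślęzak, D.: Approximate entropy reducts. Fundamenta Informaticae **53** (2002) pp. 365–390.

[14] Ślęzak, D., Wróblewski, J.: Order based genetic algorithms for the search of approximate entropy reducts. In: Proc. of RSFDGrC (2003).
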